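# A Short Proof of the Parametric Rate for Average Derivative Estimation from Biased Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chesneau, Kachour and Navarro showed that a wavelet estimator of the density-weighted average derivative, computed from biased i.i.d. data, has mean squared error $O(1/n)$. Their assumptions include a compactly supported design, a biasing function bounded above and away from zero, and moment and smoothness conditions. We give a short proof for the same estimator by writing its error as one weighted average over pairs of observations and expanding the square. The proof needs only a second moment of the response, and less smoothness than the original.

## 1. Introduction

In the biased regression model, the data are i.i.d. pairs $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, with density

$$
f(x,y)=\frac{w(x,y)g(x,y)}{\mu}. \tag{1}
$$

The function $w>0$ is known. The density $g$ belongs to an unobserved pair $(U,V)$, and the normalizing constant $\mu=\mathbb E(w(U,V))$ is unknown. Write $h$ for the density of $U$ and $\varphi(x)=\mathbb E(V\mid U=x)$. The quantity to be estimated is the density-weighted average derivative

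$$
\delta=\int h^2(x)\varphi'(x)\,dx. \tag{2}
$$

For constant $w$, this problem was treated with kernels by Powell et al. [1], with orthogonal series by Prakasa Rao [2], and with wavelets by Chesneau et al. [3]. For model (1), Chesneau et al. [4, Theorem 3] obtained the rate $1/n$ for a wavelet plug-in estimator. Their proof is the only one we know of. It applies Rosenthal's inequality three times, to get fourth-moment bounds for an estimator of $1/\mu$ and for two families of empirical coefficients. It then uses a result of [3] to bound the error of each product of coefficients, and adds up these errors.

Here we sum over the wavelets before taking moments. The estimator becomes a weighted average over pairs of observations, and its denominator has a deterministic lower bound. Its risk is then bounded by counting repeated indices in the square of the numerator. No error bound for an individual coefficient, or for the estimator of $\mu$, is needed, and the only moment inequality used is Cauchy–Schwarz.

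The ideas behind this argument are classical. The counting comes from Hoeffding's computation of the variance of a U-statistic [5]. The analysis of a kernel average derivative estimator as a sum over pairs, through the conditional means of its terms, is due to Powell et al. [1]. See Powell and Stoker [6] for its mean squared error and Cattaneo et al. [7] for a recent account. Sums that retain their diagonal terms, as ours does, are studied for the average density by Cattaneo and Jansson [8]. Moving the target into the numerator is the usual device for ratio estimators [9, Chapter 6]. Our contribution is to combine these ideas for the estimator of [4], so that one count handles the variance, the bias, the diagonal and the unknown normalization.

Section 2 presents the basis and the estimator, Section 3 states the assumptions and the theorem, and Section 4 contains the proofs.

## 2. Wavelet Methodology

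Throughout, $C$ is a positive constant that may change from line to line. It does not depend on $n$ or on any summation index.

### 2.1. Wavelet Basis on the Interval

As in [4], we use the orthonormal basis of $\mathbb L^2([0,1])$ obtained by adapting the Daubechies wavelets $db2N$, $N\ge5$, to the interval [10, 11]. It consists of $2^\tau$ scaling functions $\phi_{\tau,k}$ at a fixed level $\tau\ge 0$, and of wavelets $\psi_{j,k}$ with $j\ge\tau$ and $k\in\Lambda_j=\{0,\dots,2^j-1\}$. To treat both kinds together, we put

$$
\psi_{\tau-1,k}:=\phi_{\tau,k},\qquad \Lambda_{\tau-1}:=\Lambda_\tau .
$$

We use the following standard features of the construction. Each $\psi_{j,k}$ is continuously differentiable on $[0,1]$, with $|\psi_{j,k}|\le C2^{j/2}$ and $|\psi_{j,k}'|\le C2^{3j/2}$. At each level, a given point lies in at most $C$ of the supports. Hence, for $x\in[0,1]$ and $j\ge\tau-1$,

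$$
\sum_{k\in\Lambda_j}|\psi_{j,k}(x)|\le C2^{j/2},\qquad
\sum_{k\in\Lambda_j}|\psi_{j,k}'(x)|\le C2^{3j/2}. \tag{3}
$$

The coefficients of $\varphi h$ and $h'$ are denoted by

$$
\beta_{j,k}=\int_0^1\varphi h\,\psi_{j,k},\qquad d_{j,k}=\int_0^1h'\,\psi_{j,k}.
$$

### 2.2. The Estimator as a Weighted Average

Given an integer $j_0$, let $J=\max(j_0,\tau-1)$ and $I=\{(j,k):\tau-1\le j\le J,\ k\in\Lambda_j\}$. In this notation, the estimator of [4] is

$$
\hat\delta=-2\sum_{(j,k)\in I}\hat\beta_{j,k}\hat d_{j,k}, \tag{4}
$$

where

$$
\hat\beta_{j,k}=\frac{\hat\mu}{n}\sum_{i=1}^n\frac{Y_i\psi_{j,k}(X_i)}{w(Z_i)},\qquad
\hat d_{j,k}=-\frac{\hat\mu}{n}\sum_{i=1}^n\frac{\psi'_{j,k}(X_i)}{w(Z_i)},\qquad
\frac1{\hat\mu}=\frac1n\sum_{i=1}^n\frac1{w(Z_i)}.
$$

For its analysis, define

$$
a_i=\frac{\mu}{w(Z_i)},\qquad
K(x,t)=2\sum_{(j,k)\in I}\psi_{j,k}(x)\psi'_{j,k}(t),\qquad
H_{i,l}=a_ia_l\bigl(Y_iK(X_i,X_l)-\delta\bigr).
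$$

**Proposition 1.** *The error of the estimator (4) is*

$$
\hat\delta-\delta=\Bigl(\sum_{i=1}^na_i\Bigr)^{-2}\sum_{i,l=1}^nH_{i,l}. \tag{5}
$$

## 3. Assumptions and Result

### 3.1. Assumptions

As definition (2) presupposes, $\varphi$ is differentiable on $(0,1)$ and $h^2\varphi'$ is integrable. (Local absolute continuity can replace differentiability.) The hypotheses of [4], with their original numbering, are as follows.

- **(H1)** $X_1$ has support $[0,1]$.
- **(H2)** $|\varphi|\le C$ on $[0,1]$.
- **(H3)** $h(0)=h(1)=0$, and $h\le C$ and $|h'|\le C$ on $[0,1]$.
- **(H4)** $\int y^4g(x,y)\,dy\le C$ and $\int g(x,y)\,dy\le C$ for all $x\in[0,1]$.
- **(H5)** $c\le w\le C$ on $[0,1]\times\mathbb R$, for some $c>0$.
- **(H6($s_1$))** $|\beta_{j,k}|\le C2^{-j(s_1+1/2)}$ for $j\ge\tau$, $k\in\Lambda_j$.
- **(H7($s_2$))** $|d_{j,k}|\le C2^{-j(s_2+1/2)}$ for $j\ge\tau$, $k\in\Lambda_j$.

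Since $\varphi h$ and $h'$ are bounded, the last two inequalities also hold at $j=\tau-1$ after enlarging $C$. In place of (H4), we need only

- **(H4′)** $\mathbb E(V^2)\le C$.

### 3.2. Main Result

**Theorem 2.** *Suppose that (H1)–(H3), (H4′), (H5), (H6($s_1$)) and (H7($s_2$)) hold, with*

$$
s_1>1,\qquad s_2>0,\qquad s_1+s_2\ge2. \tag{6}
$$

*Choose $j_0$ so that $n^{1/4}<2^{j_0+1}\le2n^{1/4}$. Then, for all $n\ge1$,*

$$
\mathbb E\bigl((\hat\delta-\delta)^2\bigr)\le\frac Cn .
$$

This contains [4, Theorem 3], which concerns the same estimator and the same $j_0$ under (H1)–(H7) with $s_1>3/2$ and $s_2>1/2$. Indeed, such exponents satisfy (6), and (H1) and (H4) give $\mathbb E(V^4)\le C$, hence (H4′).

## 4. Proofs

### 4.1. On the Representation of $\hat\delta$

*Proof of Proposition 1.* We have $\hat\mu/(nw(Z_i))=a_i/\sum_la_l$. Multiplying out the products in (4) therefore gives

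$$
\hat\delta=\frac{\sum_{i,l}a_ia_l\,Y_iK(X_i,X_l)}{\sum_{i,l}a_ia_l}.
$$

Subtracting $\delta$ yields (5). $\square$

### 4.2. An Intermediate Result

Assume from now on the hypotheses of Theorem 2. By (H5), the $a_i$ lie between two positive constants. By (1), $\mathbb E(a_iF(Z_i))=\mathbb E(F(U,V))$ whenever $F(U,V)$ is integrable. In particular,

$$
\mathbb E(a_i)=1,\qquad
\mathbb E\bigl(a_iY_i\psi_{j,k}(X_i)\bigr)=\beta_{j,k},\qquad
\mathbb E\bigl(a_i\psi'_{j,k}(X_i)\bigr)=\int_0^1h\psi'_{j,k}=-d_{j,k}, \tag{7}
$$

where the last step is an integration by parts with $h(0)=h(1)=0$. Also $\mathbb E(Y_i^2)\le C\,\mathbb E(a_iY_i^2)=C\,\mathbb E(V^2)$. Thus $R_i:=1+|Y_i|$ satisfies $\mathbb E(R_i^2)\le C$.

**Proposition 3.** *Under the hypotheses of Theorem 2:*

1. *$|H_{i,l}|\le C\sqrt n\,R_i$ for all $i,l$;*
2. *$|\mathbb E(H_{i,l}\mid Z_m)|\le CR_m$ for $i\ne l$ and $m\in\{i,l\}$;*
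3. *$|\mathbb E(H_{i,l})|\le C/\sqrt n$ for $i\ne l$.*

*Proof.* The choice of $j_0$ gives $n^{1/4}/2<2^J\le2^\tau n^{1/4}$.

*Point 1.* By (3), $|K|\le C\sum_{j=\tau-1}^J2^{2j}\le C\sqrt n$, and the $a_i$ are bounded.

*Point 2.* Independence and (7) give

$$
\mathbb E(H_{i,l}\mid Z_i)=a_i\Bigl(-2Y_i\sum_{(j,k)\in I}d_{j,k}\psi_{j,k}(X_i)-\delta\Bigr), \tag{8}
$$

$$
\mathbb E(H_{i,l}\mid Z_l)=a_l\Bigl(2\sum_{(j,k)\in I}\beta_{j,k}\psi'_{j,k}(X_l)-\delta\Bigr). \tag{9}
$$

By (3) and (H7), the sum in (8) is at most $C\sum_{j\ge\tau-1}2^{-js_2}$ in absolute value. By (3) and (H6), the sum in (9) is at most $C\sum_{j\ge\tau-1}2^{-j(s_1-1)}$ in absolute value. Both series converge by (6).

*Point 3.* We first derive the series for $\delta$ on which the estimators of [3, 4] are based. The function $h^2\varphi$ tends to zero at $0$ and at $1$, so its integrable derivative $h^2\varphi'+2\varphi hh'$ has integral zero. Parseval's identity then gives

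$$
\delta=-2\int_0^1(\varphi h)\,h'=-2\sum_{j\ge\tau-1}\sum_{k\in\Lambda_j}\beta_{j,k}d_{j,k}.
$$

By (7) and (8), $\mathbb E(H_{i,l})=-2\sum_{(j,k)\in I}\beta_{j,k}d_{j,k}-\delta$. Using (H6), (H7) and $s_1+s_2\ge2$, we conclude that

$$
|\mathbb E(H_{i,l})|=2\Bigl|\sum_{j>J}\sum_{k\in\Lambda_j}\beta_{j,k}d_{j,k}\Bigr|
\le C\sum_{j>J}2^{-j(s_1+s_2)}\le C2^{-2J}\le\frac C{\sqrt n}.\qquad\square
$$

### 4.3. Proof of the Main Result

*Proof of Theorem 2.* Since $\sum_ia_i\ge n/C$, Proposition 1 gives

$$
\mathbb E\bigl((\hat\delta-\delta)^2\bigr)\le\frac C{n^4}\sum_{i,l,p,q=1}^n\bigl|\mathbb E(H_{i,l}H_{p,q})\bigr|. \tag{10}
$$

Group the terms by the number $v$ of distinct values among $i,l,p,q$. There are at most $Cn^v$ terms with a given $v$, and we bound them using Proposition 3.

- **$v\le2$.** By point 1, each term is at most $Cn\,\mathbb E(R_iR_p)\le Cn$.

- **$v=3$.** If $i=l$ or $p=q$, the two factors are independent, and points 1 and 3 bound the term by $C\sqrt n\cdot n^{-1/2}=C$. Otherwise $i\neq l$, $p\ne q$, and the two pairs share exactly one index $m$. The factors are then independent given $Z_m$, and point 2 bounds the term by $C\,\mathbb E(R_m^2)\le C$.

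- **$v=4$.** The factors are independent, and point 3 bounds the term by $C/n$.

Each group contributes at most $Cn^3$ to the sum in (10). Hence $\mathbb E((\hat\delta-\delta)^2)\le C/n$. $\square$
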